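# Oldest-First with Opening Dates: The Optimal Vaccination Strategy under Separable Mixing when Vaccination Outpaces Infection

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the form of the death-minimizing vaccination strategies in an age-structured SIRD model whose $n$ groups share one daily capacity. Mixing is assumed separable, with a common removal rate, and an explicit inequality requires vaccination to outpace infection. Groups are ranked by direct risk of death, for which age is the usual proxy. Every optimal strategy then gives each group an opening date and spends the whole capacity on the oldest open group that still contains susceptible individuals. The nonlinear infinite-horizon problem thus reduces exactly to the choice of $n-1$ dates, and the campaign has at most $2n-1$ nested phases. The same holds for all sufficiently close data, separable or not. Every nested schedule is optimal for some data, and the inequality cannot be dropped. Under proportionate mixing, the worst-case loss of the best uninterrupted priority list is a factor $\rho^{1-o(1)}$, where $\rho$ is the ratio of the extreme fatality probabilities. Finally, if doses are given regardless of infection history, exposure decreases with age and fatality per unit of infectivity increases with age, the rule holds on every sufficiently long finite horizon with no restriction on prevalence.

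**Keywords**: Optimal control · Epidemic control · Vaccine prioritization · Age-structured SIRD model

## 1 Introduction

When a vaccine arrives during an epidemic, only a limited number of doses can be given each day, and the authorities must decide who waits. Two principles compete. Older people are the most likely to die if infected. Younger people have more contacts, so vaccinating them protects everyone else (Rahmandad, 2022). Each principle yields a priority list, and such lists are usually compared by simulation (Galante et al., 2022).

Sonveaux et al. (2026) replace the list by Model Predictive Control (MPC) on an age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model. They study recursive feasibility and stability, bound the death toll, and report 6.6% fewer deaths in Wallonia than under the Belgian decreasing-age strategy. Their computed schedule has a curious feature. After the two oldest groups, it starts on ages 0–24, stops in order to vaccinate ages 65–74, and then returns to ages 0–24. This raises three questions. Does a true optimum contain such interruptions? Which ones can occur? How much can they gain?

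The available theory does not settle these questions. The one-group problem goes back to Morton and Wickwire (1974). For several groups, Penn and Donnelly (2023a) prove that maximal effort is optimal, which leaves the order open. Penn and Donnelly (2023b) identify the optimum in the limits of a small vulnerable group and of a small supply. Gavish and Katriel (2022) study one-time allocations, and Almeida et al. (2026) reduce the dynamic problem to such an allocation when the stock is limited but the rate is not. The closest structural result is that of Moschen and Aronna (2025), who obtain bang-bang controls with at most one switch per group and week. Their groups share a stock, but each has its own rate limit. With a shared rate, shifts of the allocation between age groups have been studied numerically (Feng et al., 2025).

This paper answers the three questions for separable mixing with a common removal rate, for any number of groups.

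- Under an explicit condition (H) saying that vaccination outpaces infection, every optimal strategy is *oldest-first with opening dates*. This persists on an open set of general data (Theorem 2).
- Even without (H), groups with distinct transmission indices never share the capacity (Theorem 3).
- The schedules that occur under Theorem 2 are exactly the nested ones, and (H) cannot be omitted (Theorem 4).
- Under proportionate mixing, the largest possible gain over priority lists is determined up to a squared logarithm (Theorem 5).
- Without screening for past infection, monotone age profiles replace (H) on a finite horizon. Latent stages, imperfect vaccines and a varying capacity are then allowed (Theorem 6).

The main tool holds for every contact matrix. Along an optimal campaign, the secondary deaths attributed to one infected person decline, on average over the infected, at a relative rate at least equal to the per-capita vaccination rate. Priority therefore drifts from transmission toward vulnerability, and (H) prevents the depletion of susceptible individuals from reversing the drift.

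Section 2 states the model. Section 3 derives the optimality conditions and proves the structure theorem. Section 4 establishes its sharpness, compares it with priority lists and treats unscreened vaccination. Section 5 concludes.

## 2 Epidemiological Model

The continuous-time model of Sonveaux et al. (2026) is used. For $k=1,\dots,n$,

$$
\dot S_k=-F_kS_k-u_k,\qquad \dot I_k=F_kS_k-\gamma_kI_k,\qquad F_k=\sum_jB_{kj}I_j. \tag{1}
$$

Here $B_{kj}=\lambda_kC_{kj}$ combines susceptibility and contacts, and $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$ is the sum of the recovery and death rates. An infection is fatal with probability $d_k=\gamma_{D_k}/\gamma_k$. The *data* are $B$, $\gamma_k$, $d_k$, $S(0)$, $I(0)$ and the capacity $\bar v$, all with positive entries.

A measurable strategy $u$ is *admissible* if $u\ge0$, $\sum_ku_k\le\bar v$ and $S\ge0$. Strategies equal almost everywhere are identified. Up to a constant, the final death toll is

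$$
J(u)=\int_0^\infty\sum_kd_kF_kS_k\,dt,
$$

and *optimal* means globally minimizing $J$. Put $N=\sum_kS_k$ and $\tau=N(0)/\bar v$.

The data are *separable* if $B_{kj}=a_kb_j$ and $\gamma_k=\gamma$ for all $k,j$. Mixing is *proportionate* if moreover $a=b$. For separable data, define

$$
F=b\cdot I,\qquad x(t)=\int_0^tF,\qquad m_k=a_kd_k,\qquad r_k=a_kb_k.
$$

The number $m_k$ is the *direct risk* of group $k$, and $r_k$ is its *transmission index*. The problem becomes

$$
\dot S_k=-a_kFS_k-u_k,\qquad \dot F=(r\cdot S-\gamma)F,\qquad J=\int_0^\infty F\,m\cdot S\,dt. \tag{2}
$$

Let $\bar F$ be the supremum of $F(t)$ over $t\le\tau$ and over admissible strategies. The main hypothesis is the following.

**(H)** *The groups are labelled so that $m_1<\dots<m_n$, the $r_k$ are distinct, and for all $k\ne l$,*

$$
\tau\bar F\,|a_k-a_l|\left(\frac{\max(m_k,m_l)}{|m_k-m_l|}+\frac{\min(r_k,r_l)}{|r_k-r_l|}\right)<1 .
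$$

A group with a larger label is called *older*. The inequality compares a force of infection with the per-capita vaccination rate $1/\tau$. It is automatic when all $a_k$ are equal. It also holds for small $I(0)$, because $\bar F\le F(0)e^{\tau r\cdot S(0)}$.

Large epidemics are allowed as well. Since $S_k\le S_k(0)e^{-a_kx}$,

$$
F\le F(0)-\gamma x+\sum_kb_kS_k(0)(1-e^{-a_kx}),
$$

with equality when $u=0$. Hence $\bar F$ is at most the peak of the unvaccinated epidemic. For example, if $a=b\propto(2,1)$, $d_2=100d_1$ and $\tau=100$ days, then (H) holds whenever the unvaccinated epidemic infects susceptible older people at a peak rate below 0.73% per day.

An *opening-date strategy* is given by dates $s_1,\dots,s_n$. At time $t$, it assigns the whole capacity to the group

$$
\max\{k:\ s_k\le t,\ S_k(t)>0\}, \tag{3}
$$

if there is one. A *phase* is a maximal interval on which one group is served, and the *schedule* is the sequence of labels of the phases. A *priority list* works at full capacity and finishes each group in a single phase.

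A sequence is *nested* if it contains each of $1,\dots,n$, adjacent terms differ, and all terms between two consecutive occurrences of a label exceed that label. Thus $3,1,2,1$ is nested and $2,1,2$ is not. The ordering condition is that of the Stirling permutations of Gessel and Stanley (1978).

## 3 Optimal Control

### 3.1 Optimality conditions for general contact matrices

Pontryagin's principle is recalled in the form needed below.

**Theorem 1** (see Vinter, 2000). *Consider the minimization of $\int_0^TL(z)\,dt$ subject to $\dot z=f(t,z,u)$, with $z(0)$ fixed, $u$ in a compact set, and $z_i(T)\ge0$ for $i\in K$. Let $L$, $f$ and their derivatives in $z$ be continuous. For every minimizer, there are numbers $\ell_0\ge0$ and $\nu_i\ge0$, $i\in K$, not all zero, and a costate $\zeta$ such that, with $H=\ell_0L+\zeta\cdot f$:*

1. *$\dot\zeta=-\partial_zH$;*
2. *$\zeta_i(T)=-\nu_i$ and $\nu_iz_i(T)=0$ for $i\in K$, and $\zeta_i(T)=0$ otherwise;*
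3. *$u(t)$ minimizes $H$ for almost every $t$, and the minimum is constant if $f$ does not depend on $t$.*

Fix $T>\tau$, and let $J_T$ be the cost incurred on $[0,T]$. Since $S_k\exp\int_0^tF_k$ is nonincreasing, the constraint $S\ge0$ on $[0,T]$ is equivalent to $S(T)\ge0$. Theorem 1 therefore applies to $J_T$. Denote the costates of $S$ and $I$ by $\varphi$ and $\pi$, and put $q_k=\ell_0d_k+\pi_k-\varphi_k$ and $y=-\dot\pi$. Then

$$
\dot\varphi_k=-F_kq_k,\qquad y_j=\sum_kB_{kj}S_kq_k-\gamma_j\pi_j,\qquad \varphi(T)=-\nu,\quad \pi(T)=0. \tag{4}
$$

With $\Phi=\max(0,\varphi_1,\dots,\varphi_n)$, the minimum condition reads $\varphi\cdot u=\bar v\Phi$. Thus group $k$ is served only where $\varphi_k=\Phi$, and the capacity is fully used where $\Phi>0$. The constant value of $H$ is $y\cdot I-\bar v\Phi$.

An admissible strategy with such multipliers is called an *extremal*. The costate $\pi_k$ measures the secondary deaths caused by one more infected person in group $k$.

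**Proposition 1.** *For arbitrary data, optimal strategies exist and are extremals. Every extremal has $\ell_0>0$ and, with the normalization $\ell_0=1$, satisfies the following.*

*i. $q>0$, $y\ge0$ and $\pi\ge0$.*

*ii. Each $S_k$ vanishes at a first time $T_k$. One has $\varphi_k>0$ on $[0,T_k)$ and $\varphi_k(T_k)=\Phi(T_k)$. The capacity is fully used until $T_*=\max_kT_k\le\tau$.*

*iii. If $J^t$ is the cost incurred after time $t$, then $y\cdot I=\bar v\Phi$ and $\pi\cdot I\le J^t\le N\Phi$. In particular,*

$$
-\dot\pi\cdot I\ \ge\ \frac{\bar v}{N}\,\pi\cdot I\qquad\text{on }[0,T_*). \tag{5}
$$

*iv. $\pi=0$ on $[T_*,T]$, and $\varphi_k(t)\le(d_k+\pi_k(t))\int_0^\tau F_k$ on $[0,T]$.*

The positivity argument for *i* is adapted from Moschen and Aronna (2025, Lemma 1). The full use of capacity is a form of the principle of Penn and Donnelly (2023a).

**Proof.** Differentiating (4) gives

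$$
-\dot q_k=-F_kq_k+y_k,\qquad -\dot y_j=-\gamma_jy_j+\sum_kB_{kj}(S_ky_k+u_kq_k). \tag{6}
$$

Suppose that $\ell_0=0$. Then $q(T)=\nu$, and $y(T)=0$ by complementarity. Let $t_0$ be the least time such that $y=0$ on $[t_0,T]$. On that interval, $\pi=0$ and $q_k=-\varphi_k=\nu_k\exp(-\int_t^TF_k)$. Groups with $\nu_k>0$ are therefore not served near $t_0$. There, $y$ and the $q_k$ with $\nu_k=0$ solve a closed homogeneous linear system, and they vanish at $t_0$. This forces $t_0=0$. A group with $\nu_k>0$ is then never served, so $S_k(T)>0$, a contradiction. From now on $\ell_0=1$.

*i.* In reversed time, (6) is linear with nonnegative off-diagonal coefficients. Since $q(T)>0$ and $y(T)\ge0$, it follows that $q>0$ and $y\ge0$. Hence $\pi\ge0$.

*ii.* For $t\le t'$,

$$
\varphi_k(t)=e^{-\int_t^{t'}F_k}\varphi_k(t')+\int_t^{t'}e^{-\int_t^sF_k}F_k(s)\,(d_k+\pi_k(s))\,ds. \tag{7}
$$

If $S_k(T)>0$, then $\varphi_k(T)=0$, so $\Phi>0$ on $[0,T)$. This would use $\bar vT>N(0)$ doses. Thus $S(T)=0$.

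Group $k$ must be served arbitrarily shortly before $T_k$, so $\varphi_k(T_k)=\Phi(T_k)\ge0$. By (7), $\varphi_k>0$ before $T_k$. The capacity is therefore fully used until $T_*$, and $T_*\le\tau$.

*iii.* At time $T$, both $y$ and $\Phi$ vanish. Hence $H=0$, which is the stated identity. Moreover,

$$
\frac{d}{dt}(\pi\cdot I)=-\sum_kF_kS_k(d_k-\varphi_k),\qquad
\frac{d}{dt}(\varphi\cdot S)=-\sum_kF_kS_k(d_k+\pi_k)-\bar v\Phi .
$$

Both products vanish at $T$, and $S_k\varphi_k\ge0$. Integration gives $\pi\cdot I\le J^t\le\varphi\cdot S\le N\Phi$.

*iv.* On $[T_*,T]$, equation (4) gives $\pi=y=0$, and *iii* gives $\Phi=0$. For earlier times, apply (7) with $t'=T_*$ and use that $\pi_k$ is nonincreasing.

Finally, the admissible controls on $[0,T]$ lie in a weak-* compact set. Their states are bounded and uniformly Lipschitz, and (1) is affine in $u$. Hence $J_T$ has a minimizer. By *ii*, this minimizer has $J=J_T$. Since $J\ge J_T$ in general, the two costs have the same minimizers. ∎

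**Lemma 1.** *Let a sequence of data converge to data with $\tau<T$, and choose an extremal for each term. A subsequence converges to an extremal of the limiting data, uniformly in the states and costates and weak-\* in the control.*

**Proof.** Extract a limit of the states and controls as above. Rescale the multipliers so that $|(\ell_0,\nu)|=1$, and extract a limit of these vectors. The costates solve the linear equations (4), whose coefficients converge uniformly, so they converge uniformly too. All conditions of Theorem 1 pass to the limit, the minimum condition in the form $\int_0^T(\bar v\Phi-\varphi\cdot u)\,dt=0$. By Proposition 1, the limiting $\ell_0$ is positive, so the rescaling can be undone. ∎

### 3.2 Optimal vaccination under separable mixing

For separable data, (4) gives $\pi_k=b_kp$ for a scalar function $p$. By Proposition 1, $p$ is strictly decreasing on $[0,T_*]$, vanishes afterwards, and satisfies

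$$
\dot p\le-p/\tau,\qquad \varphi_k\le\tau\bar F\,(m_k+r_kp). \tag{8}
$$

For arbitrary data, two groups $k\ne l$ are compared through

$$
z=(\varphi_k-\varphi_l)e^{-\int_0^tF_k},\qquad
h=F_k(d_k+\pi_k-\varphi_l)-F_l(d_l+\pi_l-\varphi_l).
$$

By (4),

$$
\dot z=-h\,e^{-\int_0^tF_k}. \tag{9}
$$

The equations for $I$, $\varphi$ and $\pi$ do not contain $u$. Consequently $h$ is $C^1$, and both $h$ and $\dot h$ are continuous functions of the data, states and costates.

**Theorem 2.** *Let separable data satisfy (H). For these data, and for all sufficiently close data, separable or not, every optimal strategy has the following properties.*

*i. It is an opening-date strategy (3).*

*ii. Its schedule is nested and has at most $2n-1$ phases.*

*iii. If group $k\neq l$ is served between two phases of group $l$, then $m_k>m_l$ and $r_k<r_l$, where $m$ and $r$ refer to the separable data.*

**Proof.** Write $k\succ l$ when $m_k>m_l$ and $r_k<r_l$.

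*Step 1. Along an extremal of the separable data, if at some time*

$$
0\le\varphi_l\le\varphi_k,\qquad h=0,\qquad \dot h\ge0, \tag{10}
$$

*then $k\succ l$.*

Put $\Delta a=a_k-a_l$, and define $\Delta m$ and $\Delta r$ likewise. Then $h=Fg$, where

$$
g=\Delta m+\Delta r\,p-\Delta a\,\varphi_l,\qquad \dot g=\Delta r\,\dot p+\Delta a\,F\,a_lq_l .
$$

At the given time, $g=0$, $\dot g\ge0$ and $0<a_lq_l\le m_l+r_lp$.

Suppose first that $\Delta m$ and $\Delta r$ have the same sign. Let $j\in\{k,l\}$ be the group with the smaller $m$ and $r$. Since $\varphi_l\le\varphi_j$, the second bound in (8) gives

$$
|\Delta m|+|\Delta r|\,p=|\Delta a|\,\varphi_l\le\tau\bar F\,|\Delta a|\,(m_j+r_jp).
$$

By (H), the right side is strictly smaller than the left side, which is impossible.

Suppose next that $\Delta m<0<\Delta r$. If $p=0$, then $|\Delta m|=|\Delta a|\varphi_l\le\tau\bar F|\Delta a|m_l$, contrary to (H). So $p>0$. The time considered is therefore less than $\tau$, and $F\le\bar F$.

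If $\Delta a\le0$, then $\dot g\le\Delta r\,\dot p<0$. If $\Delta a>0$, then $g=0$ gives $\Delta r\,p\ge|\Delta m|$, so

$$
a_lq_l\le\Delta r\,p\left(\frac{m_l}{|\Delta m|}+\frac{r_l}{\Delta r}\right).
$$

With (8) and (H), this yields

$$
\dot g\le\Delta r\,p\left[-\frac1\tau+\bar F\,\Delta a\left(\frac{m_l}{|\Delta m|}+\frac{r_l}{\Delta r}\right)\right]<0 .
$$

Both subcases contradict $\dot g\ge0$. Only $k\succ l$ remains.

*Step 2. Put $A_k=\{t\in[0,T_k]:\varphi_k(t)=\Phi(t)\}$. For all sufficiently close data, every extremal satisfies*

$$
t_1<t_2<t_3,\quad t_1,t_3\in A_l,\quad t_2\in A_k,\quad k\ne l\quad\Longrightarrow\quad k\succ l. \tag{11}
$$

For such times, $z(t_1)\le0$, $z(t_2)\ge0$ and $z(t_3)\le0$. Hence $z$ has a nonnegative local maximum in $(t_1,t_3)$. At that point, (9) gives $h=0$ and $\dot h\ge0$. Also $\varphi_k\ge\varphi_l>0$ there, because $t_3\le T_l$. Thus (10) holds at some time.

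Suppose that (11) fails along a sequence of data converging to the separable data. Pass to a subsequence on which the pair $(k,l)$ is fixed, the times satisfying (10) converge, and Lemma 1 applies. The conditions (10) are closed, so they hold for the limiting extremal. This contradicts Step 1.

*Step 3. Conclusion.* By Proposition 1, $T_k\in A_k$. Define $s_k=\min A_k$. For almost every $t<T_*$, the capacity is fully used, and any group $k$ being served has $t\in A_k$. If another group $l$ has $s_l<t<T_l$, then (11) gives $k>l$. Hence $k$ is the group (3), which proves *i*.

The group (3) can change only at the points $s_k$ and $T_k$. There are at most $2n$ of these, including $0$ and $T_*$, so there are at most $2n-1$ phases. Nestedness and *iii* follow from (11). ∎

The count $2n-1$ is the classical bound of Davenport and Schinzel (1965) for sequences without an alternation $k,l,k,l$. Two further properties require no restriction on prevalence.

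**Theorem 3.** *Let the data be separable. Condition (H) is not assumed.*

*i. If the $r_k$ are distinct, every optimal strategy serves a single group at almost every time before $T_*$.*

*ii. Let $\hat J\ge\min J$. Suppose that*

$$
m_k+r_kp<m_l+r_lp\quad\text{and}\quad d_k+b_kp\le d_l+b_lp\qquad\text{for all }p\in[0,\hat J/F(0)].
$$

*Then every optimal strategy finishes group $l$ before starting group $k$.*

**Proof.** *i.* Use $x$ as the independent variable, and put $w=u/F$. Problem (2) becomes linear:

$$
S_j'=-a_jS_j-w_j,\qquad F'=r\cdot S-\gamma,\qquad J=\int m\cdot S\,dx .
$$

Suppose that groups $k$ and $l$ are served together on a set of positive measure. Then there is a compact interval $X=[x_1,x_2]$ on which each $S_j$ is either positive or identically zero, and a set $E\subset X$ of positive measure on which $w_k$ and $w_l$ are bounded away from zero.

For a bounded function $\chi$ supported in $E$, solve on $X$, with zero initial values,

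$$
\delta S_j'=-a_j\,\delta S_j-\delta w_j,\qquad \delta F'=r\cdot\delta S,\qquad \delta w=\chi\,(\mathbf e_k-\mathbf e_l)-w\,\frac{\delta F}{F},
$$

where $\mathbf e_j$ are the coordinate vectors. The solution is linear in $\chi$. Choose $\chi\ne0$ satisfying the $n+2$ linear conditions $\delta S(x_2)=0$, $\delta F(x_2)=0$ and $\int_Xm\cdot\delta S\,dx=0$.

For small $\varepsilon>0$, replace $(S,F,w)$ on $X$ by $(S,F,w)+\varepsilon(\delta S,\delta F,\delta w)$. The sign constraints, the cost and the state $(S,F)$ at $x_2$ are preserved. After returning to ordinary time, the total vaccination rate on this piece is

$$
(F+\varepsilon\,\delta F)\sum_j(w_j+\varepsilon\,\delta w_j)=\bar v\left(1-\varepsilon^2\frac{\delta F^2}{F^2}\right).
$$

The new strategy is therefore admissible and optimal. By Proposition 1 it uses the full capacity, so $\delta F\equiv0$.

It follows that $\delta S_j=0$ for $j\ne k,l$, and

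$$
r_k\,\delta S_k+r_l\,\delta S_l=0,\qquad(\delta S_k+\delta S_l)'=-a_k\,\delta S_k-a_l\,\delta S_l .
$$

Since $r_k\ne r_l$, this is a homogeneous linear differential equation for $\delta S_k$. Hence $\delta S_k=0$ and $\chi=0$, a contradiction.

*ii.* By Proposition 1, $0\le p(t)\le p(0)\le\hat J/F(0)$. The function $g$ of Step 1 is affine in $\varphi_l$. By hypothesis, it is negative at $\varphi_l=0$ and nonpositive at $\varphi_l=d_l+b_lp$. On $[0,T_l]$ one has $0\le\varphi_l<d_l+b_lp$, so $g<0$. By (9), $z$ is strictly increasing there. Since $z(T_l)\le0$, one has $\varphi_k<\varphi_l$ before $T_l$. ∎

### 3.3 Implementation with opening dates

Group 1 has the lowest priority in (3), and an optimal campaign is never idle. One may therefore always take $s_1=0$. Under the hypotheses of Theorem 2, the following problem has the same minimum as the problem over all measurable strategies.

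**Algorithm 1** (Vaccination with opening dates)

1. Label the groups by increasing direct risk, and set $s_1=0$.
2. For $(s_2,\dots,s_n)\in[0,\tau]^{n-1}$, integrate (1) under rule (3) until $S=0$, and record the cost.
3. Select dates that minimize this cost globally.
4. Open each group on its date, and always serve the oldest open unfinished group.

Step 3 is not claimed to be convex. For two groups, it is a search over the single date at which the campaign turns from the young to the old. For separable data, Theorem 3(ii) narrows the search, since the cost of any admissible strategy may serve as $\hat J$.

## 4 Results and Discussion

### 4.1 Attainable schedules

Examples are built from nearly identical groups. To first order, the problem is then a transport problem between groups and dates, for which non-crossing patterns are familiar (McCann, 1999).

Fix a one-group *reference problem* with $a=b=1$ and fatality probability $d<1$. It has a unique extremal, since the capacity is fully used and $p(T_*)=\varphi(T_*)=0$. In this subsection, $N,F,x,p,\varphi,T_*$ refer to that extremal. Given numbers $\alpha_k,\beta_k,\delta_k$, let $\psi_k$ be functions with

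$$
\dot\psi_k=-Fe^{-x}(\delta_k+\beta_kp-\alpha_k\varphi). \tag{12}
$$

Let $E_k$ be the subset of $[0,T_*]$ on which $\psi_k$ is maximal among these functions. The family is called *regular* if all $E_k$ are nonempty and the maximal index is unique except at finitely many interior points, where exactly two functions are maximal and have different derivatives.

**Lemma 2.** *For a regular family, consider the separable data with the reference $\gamma$ and $\bar v$ and with*

$$
a_k=1+\varepsilon\alpha_k,\quad r_k=1+\varepsilon\beta_k,\quad m_k=d+\varepsilon\delta_k,\quad S_k(0)=\int_{E_k}\bar ve^{x}dt,\quad I_k(0)=\frac{F(0)}n .
$$

*For all small $\varepsilon>0$, the schedule of every optimal strategy is the sequence of maximal indices of the family.*

**Proof.** Since $\frac d{dt}(Ne^x)=-\bar ve^x$ on $[0,T_*]$, the $S_k(0)$ sum to $N(0)$. Take any sequence $\varepsilon\to0$ and corresponding optimal extremals. By Lemma 1, a subsequence converges to an extremal for $\varepsilon=0$.

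In the limit, each $e^{-x}(\varphi_k-\varphi_l)$ is constant, and each $\varphi_k$ is maximal at some time. Hence all $\varphi_k$ coincide, and the limit aggregates to the reference extremal. Also $T_*^\varepsilon\to T_*$, because the total number of susceptible individuals converges uniformly and decreases at rate at least $\bar v$ until it vanishes.

Put $\psi_k^\varepsilon=\psi_1+e^{-x^\varepsilon}(\varphi_k^\varepsilon-\varphi_1^\varepsilon)/\varepsilon$. Group $k$ is served only where $\psi_k^\varepsilon$ is maximal. By (4), $\dot\psi_k^\varepsilon\to\dot\psi_k$ uniformly. Each $\psi_k^\varepsilon$ is maximal somewhere and $\psi_1^\varepsilon=\psi_1$, so these functions are bounded. Along a further subsequence, $\psi_k^\varepsilon\to\psi_k+c_k$ in $C^1$ for some constants $c_k$. The limiting control serves $k$ only where $\psi_k+c_k$ is maximal, and satisfies $\int u_ke^x\,dt=S_k(0)$.

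Let $K$ be the set of indices with the largest $c_k$, and let $E=\bigcup_{k\in K}E_k$. On a neighbourhood of $E$ in $[0,T_*]$, the limiting control gives the whole capacity to $K$. If $K$ omitted an index, $E$ would be a nonempty proper closed subset of the interval. Then

$$
\sum_{k\in K}\int u_ke^x\,dt>\int_E\bar ve^x\,dt=\sum_{k\in K}S_k(0),
$$

a contradiction. So all $c_k$ are equal. Finally, the sequence of maximal indices of a regular family is unchanged by small $C^1$ perturbations and by small changes of $T_*$. ∎

**Theorem 4.**

*i. For every nested sequence on $1,\dots,n$, there are separable data satisfying (H), with $r_1>\dots>r_n$, for which every optimal strategy has this schedule. In particular, the bound $2n-1$ is attained by $1,2,\dots,n,\dots,2,1$.*

*ii. There are separable two-group data with $m_1<m_2$ and $r_1>r_2$ for which every optimal schedule begins with $2,1,2$. Hence the inequality in (H) cannot be omitted from Theorem 2.*

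**Proof.** *i.* Take all $\alpha_k=0$, so that the inequality in (H) is automatic. By Lemma 2, it suffices to build a regular family with the given sequence, with $\delta_k$ strictly increasing and $\beta_k$ strictly decreasing.

Use the variable $\sigma=1-e^{-x}\in[0,\sigma_*]$, and let $Q$ be a primitive of $-p$ in this variable. It is strictly decreasing and strictly convex. Extend it to a strictly convex $C^1$ function on $\mathbb R$. Equation (12) says that

$$
\psi_k=\text{constant}-\delta_k\sigma+\beta_kQ(\sigma).
$$

Proceed by induction, the case $n=1$ being trivial. The label $n$ occurs exactly once. Delete it, and merge its neighbours if they are equal. The result is nested, and is realized by a regular family with upper envelope $\Psi$.

Choose a short interval $[\sigma',\sigma'']$ such that overwriting it with the label $n$ restores the given sequence. According to the case, it lies inside a phase, around a switching point, or around an endpoint of $[0,\sigma_*]$. It can be chosen with $Q(\sigma'')<Q(\sigma')$.

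For $\beta_n<\beta_{n-1}$, let $\psi_n$ be $\beta_nQ$ plus the affine function that makes $\psi_n=\Psi$ at $\sigma'$ and $\sigma''$. The function $\psi_n-\Psi$ is strictly concave, being a minimum of finitely many strictly concave functions. It is thus positive exactly on $(\sigma',\sigma'')$ and crosses zero transversally. The new family is regular and has the required sequence. Moreover,

$$
\delta_n=\frac{\beta_n\,(Q(\sigma'')-Q(\sigma'))-(\Psi(\sigma'')-\Psi(\sigma'))}{\sigma''-\sigma'}
$$

tends to $+\infty$ as $\beta_n\to-\infty$. So $\delta_n>\delta_{n-1}$ can be arranged.

*ii.* Choose the reference values $\gamma=2$, $N(0)=1$, $F(0)=1/4$ and $\bar v=1/16$. Then $F\le e^{-t}/4$, and $N\ge1/2$ on $[0,4]$. By (7), $\varphi\le(d+p)e^{-t}/4$, so $q\ge3d/4$. Since $\dot p=2p-Nq$,

$$
p(3)\ge\frac{3d}8\int_0^1e^{-2s}ds>\frac d7,\qquad \frac{\varphi(3)}{p(3)}\le2e^{-3}<\frac18 .
$$

On the other hand, $pF\le N\varphi$ gives $\varphi(0)/p(0)\ge1/4$.

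Take $\alpha_1=1$, $\beta_1=1/8$, a small $\delta_1<0$, and $\alpha_2=\beta_2=\delta_2=0$. Then $\dot\psi_1(0)>0>\dot\psi_1(3)$. The function $\psi_1$ is analytic and nonconstant on $[0,T_*]$, so it has finitely many critical values. Choose the constant $\psi_2$ strictly between $\max(\psi_1(0),\psi_1(3))$ and $\max_{[0,3]}\psi_1$, avoiding these values and $\psi_1(T_*)$. The family is regular and its sequence begins with $2,1,2$. Lemma 2 concludes the proof. ∎

### 4.2 Priority-list strategies

The next result measures what is lost when interruptions are forbidden.

**Theorem 5.** *Consider proportionate mixing with distinct $a_k$, and put $\rho=\max_kd_k/\min_kd_k$.*

*i. The priority list ordered by decreasing $a_k$ has cost at most $\rho\min J$.*

*ii. For every $\rho\ge e^2$, there are such data with two groups, satisfying (H), for which both priority lists have cost at least*

$$
\frac{\rho}{60\ln^2\rho}\,\min J .
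$$

**Proof.** *i.* Replace all $d_k$ by a common value, keeping $\gamma$ fixed. This does not change (1). By Theorem 3(ii), the stated list is optimal for the new cost, so it minimizes the number of infections. Each infection has weight between $\min_kd_k$ and $\max_kd_k$ in the original cost.

*ii.* Put $\omega=\sqrt{2\ln\rho}\ge2$, $L=\omega^3$ and $\eta=1/\omega$. Take

$$
\bar v=1,\qquad a=b=(1,\tfrac12),\qquad d_2=\rho d_1<1,\qquad S(0)=(2L,\eta),\qquad \gamma=L+\eta/4,
$$

and let $F(0)\to0$. Then (H) eventually holds, and infections remove only $O(F(0))$ susceptible individuals. For each of the three strategies below, the ratio $J/(d_1F(0)e^{L^2/2})$ therefore converges to

$$
J_0=\int\left(S_1+\frac\rho2S_2\right)f\,dt,\qquad \dot f=\left(L-V_1-\frac{V_2}4\right)f,\quad f(0)=e^{-L^2/2},
$$

where $V_k=\int_0^tu_k$ and $S_k=S_k(0)-V_k$. Put $G(s)=e^{-(s-L)^2/2}$, so that $\int_0^LG=\int_L^{2L}G\ge1$.

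For the list $1,2$, one has $f=G(V_1)$ and $S_2=\eta$ during the first phase. Hence $J_0\ge\rho\eta$.

For the list $2,1$, during the second phase and while $V_1\le L$,

$$
f=G(V_1)\,e^{L\eta-\eta^2/8-\eta V_1/4}\ge G(V_1)\,e^{L\eta/2}=\rho\,G(V_1).
$$

Since $S_1\ge L$ there, $J_0\ge\rho L\ge\rho\eta$.

Now open group 2 at time $L-\omega$. In the first phase $f=G(V_1)$, with $G(L-\omega)=1/\rho$ and $\int_0^{L-\omega}G\le\eta/\rho$. The second phase lasts $\eta$ and has growth rate at most $\omega$, so $f\le e/\rho$. In the third phase $f\le e\,G(V_1)$. Thus

$$
J_0\le2Le\left(\sqrt{2\pi}+\frac\eta\rho\right)+\frac{(1+e)\eta^2}2<15L .
$$

For small $F(0)$, both lists are therefore worse than this strategy by a factor exceeding $\rho\eta/(15L)=\rho/(60\ln^2\rho)$. ∎

### 4.3 Vaccination without screening

In (1), every dose reaches a susceptible person. Suppose instead, following Penn and Donnelly (2023a), that doses go at random to those not yet vaccinated, whatever their infection history. Let $U_k$ count these people among the $P_k$ members of group $k$. For separable mixing,

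$$
\dot U_k=-u_k,\qquad U_k(0)=P_k,\qquad U_k\ge0,\qquad S_k=\big(S_k(0)-e_k(P_k-U_k)\big)e^{-a_kx}.
$$

Here $0<e_k\le S_k(0)/P_k$, and a strict upper inequality describes an imperfect all-or-nothing vaccine.

Infected people may pass through any linear sequence of stages common to all groups. If $Z$ is the vector of stage populations, summed over groups with weights $b_k$, then

$$
\dot Z=MZ+F\,(r\cdot S)\,\kappa,\qquad \dot x=F=c\cdot Z .
$$

The matrix $M$ has nonnegative off-diagonal entries, the vectors $\kappa$, $c$ and $Z(0)$ are nonnegative, and $F(0)>0$. Thus $F$ stays positive. This covers SIRD and SEIRD dynamics. The capacity $\bar v(t)$ may be any positive continuous function.

**Theorem 6.** *In this model, suppose that $a_1>\dots>a_n$ and $d_1/b_1\le\dots\le d_n/b_n$, and let $T$ satisfy $\int_0^T\bar v>\sum_kP_k$. Every minimizer of $J_T=\int_0^TF\,m\cdot S\,dt$ is an opening-date strategy, with $U_k$ in place of $S_k$ in (3). Its schedule is nested and has at most $2n-1$ phases.*

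The assumptions on the groups hold under proportionate mixing whenever contacts decrease and fatality increases with age.

**Proof.** Apply Theorem 1 with $u/\bar v(t)$ as the control. Let $\varphi$, $\pi$ and $\xi$ be the costates of $U$, $Z$ and $x$. Put $p=\kappa\cdot\pi$, $W_k=\ell_0m_k+r_kp$ and $y=-\dot\pi$. Then

$$
\dot\varphi_k=-e_kFe^{-a_kx}W_k,\qquad \dot\xi=F\sum_ka_kS_kW_k,\qquad y=M^\top\pi+\Big(\sum_kS_kW_k+\xi\Big)c,
$$

with $\pi(T)=0$ and $\xi(T)=0$. Differentiation gives

$$
-\dot y=M^\top y+\Big((r\cdot S)\,\kappa\cdot y+\sum_ke_ku_ke^{-a_kx}W_k\Big)c .
$$

In reversed time, $(\pi,y)$ solves a linear system with nonnegative off-diagonal coefficients, forcing and initial values. Hence $p$ is nonnegative and nonincreasing.

If $\ell_0=0$, then $p=0$ and $\varphi=-\nu$. A group with $\nu_k>0$ is never served, contrary to complementarity. So $\ell_0=1$ may be assumed, and each $\varphi_k$ is strictly decreasing.

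If $U_k(T)>0$, then $\varphi_k>0$ on $[0,T)$, which would use more than $\sum_jP_j$ doses. Thus each $U_k$ vanishes at a first time $T_k$. As in Proposition 1, $\varphi_k(T_k)=\Phi(T_k)$, and the capacity is fully used until $\max_kT_k$.

For $k<l$, the ratio

$$
\frac{\dot\varphi_k}{\dot\varphi_l}=\frac{e_kr_k}{e_lr_l}\;e^{-(a_k-a_l)x}\;\frac{d_k/b_k+p}{d_l/b_l+p}
$$

is strictly decreasing in time. Since $\dot\varphi_l<0$, the difference $\varphi_k-\varphi_l$ first strictly decreases and then strictly increases, either part being possibly absent. It has no interior local maximum. Hence (11) holds with the conclusion $k>l$, and Step 3 of the proof of Theorem 2 applies. ∎

### 4.4 Discussion

Under Theorem 2, the two classical principles play separate roles. Vulnerability alone decides which of the open groups is served. Transmission enters only through the opening dates.

The MPC schedule of Sonveaux et al. (2026) begins with the labels $6,5,1,4,1$. This is the pattern produced by (3) when group 4 opens a few days after group 5 is finished. The agreement is only qualitative: their computation is in discrete time, their removal rates differ, and their contact matrix is empirical. Those data are not claimed to lie in the neighbourhood of Theorem 2, whose size is not quantified.

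Theorem 5 shows that no constant bounds the advantage of dynamic optimization over priority lists, even with two groups and one interruption. Its example is a worst case with a very small initial prevalence, and is not a forecast for a particular disease.

## 5 Conclusion

For separable mixing with a common removal rate, and when vaccination outpaces infection in the sense of (H), every death-minimizing strategy is oldest-first with opening dates. The optimal schedules in this class are exactly the nested ones, and the rule survives small arbitrary changes of the data. Without screening, the same rule holds on sufficiently long finite horizons at any prevalence, provided the age profiles are monotone as in Theorem 6.

Two questions remain open. The first is to quantify how far the contact matrix may be from separable. The second is whether, for separable data in model (1), the number of phases admits a bound depending only on $n$ when the inequality in (H) fails.
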